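# Solution Sets from Trajectories in Inverse Linear-Quadratic Descriptor Differential Games: Generic Dimension and a Rank Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closed-loop trajectories of an index-one linear-quadratic descriptor game do not reveal the players' gains on the algebraic variables. We ask what they reveal about the costs. We compute the dimension of the set of costs that rationalize the trajectories as a feedback Nash equilibrium. The formula holds for generic systems and behaviors, with any numbers of players and inputs. For such data there is a dichotomy, decided by an explicit threshold: the set either has measure zero or contains almost every cost tuple that is convex in the controls. With $N$ single-input players and $n$ states, the second case occurs exactly when $\operatorname{rank}(E)\le n/2$ and $\operatorname{rank}(E)<N$. For single-input players in general position, we also determine when a weighted Pareto optimum is an equilibrium behavior for almost all positive definite costs.

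**Index Terms:** Inverse differential games; descriptor systems; feedback Nash equilibrium; identifiability.

## I. Introduction

An inverse dynamic game asks which objectives explain the observed play of several agents. The answer is usually a set of costs, and the size of that set measures how much has been learned.

For linear-quadratic games with ordinary state equations, this set was described by Riccati equations in [2], and its nonemptiness was studied in the frequency domain in [3]. Recent extensions treat multiplicative noise [4] and constraints [5]. Building on the forward theory in [6], [7], Kumar and Reddy [1] introduced the inverse problem for linear-quadratic descriptor differential games (LQDDGs). They obtain a convex, rectangular solution set and a lower bound on its dimension, which suggests that algebraic constraints reduce identifiability.

In a descriptor game, many feedback profiles generate the same trajectories. These profiles are treated as interchangeable in [1], but they respond differently to a deviation, because a player who feeds back an algebraic variable reacts at once to the other inputs. The mechanism is familiar from informational non-uniqueness [9] and from supply function equilibria without uncertainty [10]. For descriptor systems, all optimal feedbacks were described and applied to Nash games in [8], and their non-uniqueness was used for Stackelberg design in [11]. A special class of two-player descriptor games with an efficient equilibrium appears in [12]. To our knowledge, the set of costs compatible with *some* realization of the observed trajectories has not been studied.

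We ask how large this set is, and when it is so large that the observation excludes almost nothing. We make three contributions for index-one games.

1. We give a formula for its dimension (Theorem III.4). The formula is exact for generic data. For single-input players it is exact for every system, under a rank condition on the behavior.
2. For the same data, we find the exact threshold at which the set contains almost all control-convex costs (Theorem III.6).
3. For single-input players in general position, we find the exact threshold at which weighted Pareto optima are almost always equilibrium behaviors (Theorem III.9).

The main difficulty is that the costs have no cross terms between players' inputs, so the linear map that governs the problem cannot be assumed generic. We realize osculating flags of the rational normal curve as limits of diagonal control weights. We then adapt Schofield's dimension count for general quiver representations [13], replacing genericity by a theorem of Eisenbud and Harris [14].

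Section II formulates the problem, Section III contains the results, Section IV gives examples, and Section V concludes.

*Notation.* $\mathbb S^n$ denotes the real symmetric $n\times n$ matrices. For $m=\sum_i m_i$, the matrix $e_i\in\mathbb R^{m\times m_i}$ is the $i$th block column of $I_m$. *Generic* means outside a proper algebraic subset, and *almost every* refers to Lebesgue measure. Dimensions of real sets are semialgebraic dimensions [16]. In particular, the image of an open semialgebraic set under a polynomial map has dimension equal to the largest rank of the differential.

## II. Preliminaries and Problem Formulation

### A. LQDDG and Feedback Nash Equilibrium

The players $i\in\mathsf N=\{1,\dots,N\}$, $N\ge2$, choose inputs $u_i\in\mathbb R^{m_i}$. The dynamics and costs are
$$E\dot x=Ax+\sum_i B_iu_i,\qquad J_i=\int_0^\infty\big(x^\top Q_ix+u^\top R_iu\big)\,dt,$$
where $Q_i\in\mathbb S^n$ and $R_i=\operatorname{blkdiag}\{R_{ij}\}_j$ with $R_{ij}\in\mathbb S^{m_j}$. We write $\theta_i=(Q_i,R_i)\in\mathbb R^L$ and $\theta=(\theta_i)_i\in\mathbb R^{NL}$. Let $r=\operatorname{rank}(E)\ge1$ and $q=n-r\ge1$.

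**Assumption II.1.** The pair $(E,A)$ is regular of index one, and the finite dynamics are stabilizable by the joint input $u$.

This assumption holds throughout. The Kronecker canonical form gives a nonsingular $X=[X_1\ X_2]$ such that
$$x=X_1x_1+X_2x_2,\qquad \dot x_1=Jx_1+\bar Bu,\qquad x_2=Cu, \tag{1}$$
with $x_1\in\mathbb R^r$ and $x_2\in\mathbb R^q$. In the notation of [1], $\bar B=\bar B_1$ and $C=-\bar B_2$. Put $C_i=Ce_i$ and $V_i=\operatorname{im}C_i$.

Players use static feedbacks $u_i=F_ix$. Let $\mathsf F_s$ be the set of profiles $F$ whose closed loop is regular, has index one, and has stable finite dynamics. By (1), the first two properties hold exactly when $I-FX_2C$ is invertible. Then $u=\Omega(F)x_1$, where
$$T(F)=(I-FX_2C)^{-1},\qquad \Omega(F)=T(F)FX_1 .$$
We call $\bar F\in\mathbb R^{m\times r}$ a *behavior* if $J+\bar B\bar F$ is stable. We call the profiles in $\Omega^{-1}(\bar F)$ its *realizations*.

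**Definition II.2.** A profile $F\in\mathsf F_s$ is a feedback Nash equilibrium (FBNE) if $J_i(F)\le J_i(F_i',F_{-i})$ for every $i$, every $(F_i',F_{-i})\in\mathsf F_s$ and every $x_1(0)$. Under each profile, $x_2(0)$ takes its consistent value.

### B. Problem formulation

Let $\Theta(F)$ be the set of costs for which $F$ is an FBNE. Even the collection of all closed-loop trajectories determines only $\Omega(F)$.

**Problem.** Given the system and a behavior $\bar F$, determine the size of
$$\bar\Theta(\bar F)=\bigcup_{F\in\Omega^{-1}(\bar F)}\Theta(F).$$

Let $H_i=R_i+C^\top X_2^\top Q_iX_2C$. We call $\theta_i$ *control-convex* if $H_i\succeq0$, and write $\mathcal C$ for the cone of tuples of such costs. It contains all positive semidefinite costs. A behavior is *uninformative* if $\bar\Theta(\bar F)$ contains almost every point of $\mathcal C$.

## III. Inverse LQDDG from Trajectories

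We first state the equilibrium conditions for one realization. We then compute the dimension of $\bar\Theta(\bar F)$ and compare this set with the one in [1].

### A. FBNE: necessary and sufficient conditions

Fix a behavior $\bar F$, with block rows $\bar F_i$. Put $A_{\rm cl}=J+\bar B\bar F$ and $\hat X=X_1+X_2C\bar F$. Define $P_i,Z_i,Y_i$ by
$$A_{\rm cl}^\top P_i+P_iA_{\rm cl}+\hat X^\top Q_i\hat X+\bar F^\top R_i\bar F=0,\qquad Z_i=X_2^\top Q_i\hat X,\qquad Y_i=X_2^\top Q_iX_2 .$$
The matrix $[\hat X\ X_2]$ and the Lyapunov operator are invertible. Hence $P_i\in\mathbb S^r$, $Z_i\in\mathbb R^{q\times r}$, $Y_i\in\mathbb S^q$ and $R_i$ are linear coordinates on the costs of player $i$. In these coordinates $H_i=R_i+C^\top Y_iC$. Define the *gradient*
$$G_i=\bar B^\top P_i+C^\top Z_i+R_i\bar F\in\mathbb R^{m\times r}. \tag{2}$$

As $F$ ranges over $\Omega^{-1}(\bar F)$, the matrix $T(F)$ ranges over the group of invertible matrices that fix $\ker C$ pointwise:
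$$\mathbb T=\{I+WC:\ W\in\mathbb R^{m\times q},\ \det(I+WC)\ne0\}.$$
Indeed, if $T^{-1}=I+WC$, take $FX_1=T^{-1}\bar F$ and $FX_2=-W$. We write $T_i=Te_i$.

**Lemma III.1.** *A realization $F$ of $\bar F$, with $T=T(F)$, is an FBNE if and only if*
$$T_i^\top G_i=0\quad\text{and}\quad T_i^\top H_iT_i\succeq0\qquad\text{for all } i\in\mathsf N. \tag{3}$$

*Proof.* Write $u=\bar Fx_1+v$. Differentiating $x_1^\top P_ix_1$ along any stable closed loop gives
$$J_i=x_1(0)^\top P_ix_1(0)+\int_0^\infty\big(2v^\top G_ix_1+v^\top H_iv\big)\,dt .$$
By (1), $u-Fx=T^{-1}v$. If only player $i$ deviates, then $u-Fx=e_iw$ for some $w$, so $v=T_iw$. This proves sufficiency.

Conversely, the deviation $w=Kx_1$ leaves $FX_2$ unchanged and is admissible for small $K$. Summed over the standard basis of initial states, it changes $J_i$ by
$$\operatorname{tr}\big[(2K^\top T_i^\top G_i+K^\top T_i^\top H_iT_iK)\Sigma_K\big],$$
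where the closed-loop Gramian $\Sigma_K\succ0$ is continuous in $K$. Nonnegativity for all small $K$ forces $T_i^\top G_i=0$. Taking $K$ of rank one then gives $T_i^\top H_iT_i\succeq0$. ∎

In particular, $\bar\Theta(\bar F)$ is semialgebraic. Define
$$\Lambda=\{\theta:\ e_i^\top G_i=0\ \ \forall i\},\qquad \Theta_0=\{\theta\in\Lambda:\ e_i^\top H_ie_i\succ0\ \ \forall i\}.$$

*Remark III.1.* The set computed in [1, Theorem III.3] is $\Theta_0$. It corresponds to $T=I$ in (3), with the inequality made strict. It is therefore appropriate when the players are known not to feed back $x_2$. The assertion in [1, Theorem III.2] that all realizations are equilibria together does not hold under Definition II.2. Section IV gives a counterexample.

*Remark III.2.* Suppose every $C_i$ is injective. Then $C_i^\top Z_i$ is arbitrary, so $\dim\Lambda=NL-mr$. The choice $P_i=0$, $Y_i=0$, $R_i=I$, $C_i^\top Z_i=-\bar F_i$ gives a point of $\Theta_0\cap\mathcal C$. Since $\Theta_0$ is open in $\Lambda$, we get $\dim\Theta_0=NL-mr$.

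### B. Solution to the inverse problem

For a tuple $G=(G_i)_i$, define the linear map
$$\mathcal L_G:\mathbb R^{m\times q}\to\prod_i\mathbb R^{r\times m_i},\qquad \mathcal L_G(W)=(G_i^\top WC_i)_i .$$
Let $\varrho=\max_{\theta\in\Lambda}\operatorname{rank}\mathcal L_{G(\theta)}$.

**Lemma III.2.** *If $\Theta_0\ne\emptyset$, then $\dim\bar\Theta(\bar F)=\dim\Theta_0+\varrho$.*

*Proof.* Suppose $I+WC$ is invertible, and put $T=(I+WC)^{-1}$. Let $\Phi_W$ be the linear map on costs that replaces each $Z_i$ by $Z_i+W^\top G_i$ and fixes the other coordinates. It preserves $H_i$ and sends $G_i$ to $(I+WC)^\top G_i$. It is invertible, because $\Phi_W\theta=0$ forces all $G_i=0$ and then $\theta=0$.

Let $\pi_T(\theta)=(G_i^\top T_i)_i$. Then $\pi_T\Phi_W=\pi_I$, so $\Phi_W\Lambda=\ker\pi_T$. By Lemma III.1, $\bar\Theta(\bar F)$ lies in the image of the polynomial map $(W,\theta)\mapsto\Phi_W\theta$, with $\theta\in\Lambda$. It also contains the image of a neighborhood of $\{0\}\times\Theta_0$.

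The image of the differential at $(W,\theta)$ contains $\ker\pi_T$, which has dimension $\dim\Lambda$. Applying $\pi_T$ to the derivative in the direction $\dot W$ gives
$$(G_i^\top\dot WCTe_i)_i=\mathcal L_G\big(\dot W(I+CW)^{-1}\big),$$
because $CT=(I+CW)^{-1}C$. The differential therefore has rank $\dim\Lambda+\operatorname{rank}\mathcal L_{G(\theta)}$. Its maximum is attained for generic $\theta\in\Lambda$, hence at a point of the nonempty open subset $\Theta_0$. ∎

To compute $\varrho$ we need a result on polynomial interpolation. Let $\mathcal P$ be the space of complex polynomials of degree less than $m$. Fix distinct reals $\tau_1,\dots,\tau_N$ and integers $0\le r_i\le m$. Let $\mathcal K_i\subset\mathcal P$ consist of the polynomials that vanish to order at least $r_i$ at $\tau_i$. We use the following theorem.

> **Eisenbud–Harris** [14, Theorem 2.3]. In a Grassmannian of subspaces of $\mathcal P$, take Schubert varieties defined by the order-of-vanishing flags at distinct points. Their intersection is empty or has codimension equal to the sum of their codimensions.

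A *configuration* $V$ of type $(q;v)$ is a $q$-dimensional complex space $V_0$ with subspaces $V_i$ of dimensions $v_i$. Consider the restriction map
$$\mathcal R_V:\operatorname{Hom}(V_0,\mathcal P)\to\bigoplus_i\operatorname{Hom}(V_i,\mathcal P/\mathcal K_i).$$
Let $\epsilon(q;v)$ be the least dimension of its cokernel among configurations of that type. The next proof follows the method of [13].

**Lemma III.3.** *Every configuration of type $(q;v)$ has a subspace $\mathcal S\subset V_0$ with*
$$f(\mathcal S):=\sum_ir_i\dim(V_i\cap\mathcal S)-m\dim\mathcal S\ \ge\ \epsilon(q;v).$$
*If the configuration is defined over $\mathbb R$, then $\mathcal S$ can be chosen over $\mathbb R$.*

*Proof.* We use induction on $q$, the case $q=0$ being trivial. Write $\epsilon=\epsilon(q;v)$. The configurations in $\mathbb C^q$ form a product of Grassmannians of dimension $D=\sum_iv_i(q-v_i)$. Those admitting such an $\mathcal S$ form a closed subset, since intersection dimensions are upper semicontinuous and Grassmannians are complete. It suffices to treat a Zariski dense set.

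On the open set where the cokernel has dimension $\epsilon$, the kernel has dimension
$$h=mq-\sum_ir_iv_i+\epsilon .$$
If $h=0$, take $\mathcal S=V_0$. Otherwise, the pairs $(V,W)$ with $V$ in this open set and $W\in\ker\mathcal R_V$ form a vector bundle, which is irreducible of dimension $D+h$. Put $\mathcal Z=\operatorname{im}W$. On a dense open subset $\mathcal U$ of the bundle, the integers
$$g=\dim\mathcal Z\ge1,\qquad d_i=\dim(\mathcal Z\cap\mathcal K_i),\qquad v_i'=\dim(V_i\cap\ker W)$$
are constant. Put $c_i=\dim\mathcal P/(\mathcal Z+\mathcal K_i)=r_i-g+d_i\ge0$.

We bound $\dim\mathcal U$ in three steps.

- The Schubert condition $\dim(\mathcal Z\cap\mathcal K_i)\ge d_i$ has codimension $d_ic_i$. By Eisenbud–Harris, $\mathcal Z$ varies in dimension at most $g(m-g)-\sum_id_ic_i$.
- Given $\mathcal Z$, the map $W$ varies in dimension at most $gq$.
- Given $W$, the subspace $V_i$ lies in $W^{-1}(\mathcal K_i)$, which has dimension $q-g+d_i$.

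Hence
$$D+h\le g(m-g)-\sum_id_ic_i+gq+\sum_iv_i(q-g+d_i-v_i).$$
Since $W(V_i)\subset\mathcal Z\cap\mathcal K_i$, we have $v_i-d_i\le v_i'$. Rearranging gives
$$\epsilon\le\sum_i(v_i-d_i)c_i-(m-g)(q-g)\le\sum_iv_i'c_i-(m-g)(q-g). \tag{4}$$

Fix $(V,W)\in\mathcal U$, and let $V'$ be any configuration of type $(q-g;v')$. The cokernel of $\mathcal R_{V'}$ surjects onto the cokernel of
$$\operatorname{Hom}(V_0',\mathcal P/\mathcal Z)\to\bigoplus_i\operatorname{Hom}\big(V_i',\mathcal P/(\mathcal Z+\mathcal K_i)\big).$$
The latter has dimension at least the right side of (4). Thus $\epsilon(q-g;v')\ge\epsilon$. The induction hypothesis, applied to $(\ker W;\,V_i\cap\ker W)$, gives $\mathcal S\subset\ker W$ with $f(\mathcal S)\ge\epsilon$. The projection of $\mathcal U$ to the configurations is dense, so the first claim follows.

Finally, $f(\mathcal S+\mathcal S')+f(\mathcal S\cap\mathcal S')\ge f(\mathcal S)+f(\mathcal S')$, so a sum of maximizers of $f$ is a maximizer. For a real configuration, add a maximizer to its complex conjugate. ∎

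We return to the real subspaces $V_i=\operatorname{im}C_i$. Set $r_i=\min\{r,m-m_i\}$ and
$$\Delta(C)=\min_{\mathcal S}\Big\{m\dim\mathcal S+\sum_ir_i\dim\big(V_i/(V_i\cap\mathcal S)\big)\Big\}, \tag{5}$$
where $\mathcal S$ ranges over the subspaces of $\mathbb R^q$. The following is the main result.

**Theorem III.4.** *Suppose $\Theta_0\neq\emptyset$, which is automatic if all $C_i$ are injective. Then*
$$\dim\bar\Theta(\bar F)\le\dim\Theta_0+\Delta(C).$$
*Equality holds in each of the following cases.*

*(a) The pair $(C,\bar F)$ is generic. The exceptional algebraic set depends only on $r,q,m_1,\dots,m_N$.*

*(b) All $m_i=1$, the matrix $C$ is arbitrary, and every $\min\{r,N-1\}$ rows of $\bar F$ are linearly independent.*

*Proof.* By Lemma III.2, we must compare $\varrho$ with $\Delta(C)$.

*Upper bound.* If $e_i^\top G_i=0$, then $\operatorname{rank}G_i\le r_i$. The matrices $W$ that vanish on $\mathcal S$ have codimension $m\dim\mathcal S$. For such $W$, the matrix $G_i^\top WC_i$ is determined by a linear map $V_i/(V_i\cap\mathcal S)\to\operatorname{im}G_i^\top$. Hence $\varrho\le\Delta(C)$.

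For the lower bounds we take $P_i=0$, $Z_i=0$, and $R_i$ diagonal with $R_{ii}=0$. These costs lie in $\Lambda$ and have $G_i=R_i\bar F$. For fixed $R_i$, the map
$$W\mapsto(\bar F^\top R_iWC_i)_i \tag{6}$$
depends polynomially on $(C,\bar F)$. It is defined whether or not $\bar F$ is stabilizing.

*Case (a).* Let $v_i=\min\{m_i,q\}$ and $\varrho^*=\sum_ir_iv_i-\epsilon(q;v)$. Lemma III.3 gives $\Delta(C)\le\varrho^*$ whenever all $C_i$ have full rank. It therefore suffices to find one choice of $C,\bar F,R_i$ for which (6) has rank at least $\varrho^*$. The same $R_i$ then work for generic $(C,\bar F)$.

Real matrices are Zariski dense, so we can choose a real $C$ with $\operatorname{rank}C_i=v_i$ and $\operatorname{rank}\mathcal R_V=\varrho^*$. Let $\mathsf I_i\subset\{1,\dots,m\}$ index the inputs of player $i$. For distinct reals $t_1,\dots,t_m$, put
$$\bar F=(t_a^{\,k})_{1\le a\le m,\ 0\le k<r},\qquad p_i(t)=(t-\tau_i)^{m-m_i-r_i}\prod_{a\in\mathsf I_i}(t-t_a),\qquad R_i=\operatorname{diag}\big(p_i(t_a)\big)_a .$$
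Then $R_{ii}=0$. The first $r_i$ columns of $R_i\bar F$ list the values of the polynomials $t^kp_i\in\mathcal P$, $k<r_i$, at the nodes.

Identify $y\in\mathbb C^m$ with the functional $p\mapsto\sum_ay_ap(t_a)$ in $\mathcal P^*$. The rank of (6) is then at least the rank of
$$\operatorname{Hom}(\mathbb C^q,\mathcal P^*)\ni W\mapsto\big(\langle WC_i(\cdot),\,t^kp_i\rangle\big)_{i\in\mathsf N,\ k<r_i}. \tag{7}$$
The map (7) depends on the nodes only through the $p_i$, and it does so continuously.

Let $t_a\to\tau_i$ for $a\in\mathsf I_i$, so that $p_i\to(t-\tau_i)^{m-r_i}$. The limit map annihilates $W$ exactly when each $W(V_i)$ lies in the span of the derivative evaluations at $\tau_i$ of orders $j<m-r_i$. Now apply the isomorphism $\mathcal P^*\to\mathcal P$ that evaluates a functional on $(s-t)^{m-1}$, regarded as a polynomial in $t$. It sends the $j$th derivative at $\tau_i$ to a nonzero multiple of $(s-\tau_i)^{m-1-j}$, and so sends that span onto $\mathcal K_i$.

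Thus the limit of (7) has the same rank $\varrho^*$ as $\mathcal R_V$. By lower semicontinuity, (7) has rank at least $\varrho^*$ for distinct nodes close enough to the limit.

*Case (b).* Let $\rho=\min\{r,N-1\}$. On the ground set $\mathsf N\times\{1,\dots,\rho\}$, define matroids $M_1,\dots,M_N$. In $M_j$, represent $(i,k)$ by the vector $C_i$ if $i\ne j$, and by zero if $i=j$.

The matroid union theorem [15, Chapter 42] states that the largest union of independent sets, one from each $M_j$, has size $\min_{\mathsf B}\{|\mathsf B^c|+\sum_j\operatorname{rank}_{M_j}\mathsf B\}$. Adding parallel copies to $\mathsf B$ does not change its ranks, so this equals
$$\min_{\mathsf S\subset\mathsf N}\Big\{\rho(N-|\mathsf S|)+\sum_j\operatorname{rank}C_{\mathsf S\setminus\{j\}}\Big\},$$
where $C_{\mathsf S}$ consists of the columns indexed by $\mathsf S$.

Suppose $j\in\mathsf S$ and $C_j\notin\operatorname{im}C_{\mathsf S\setminus\{j\}}$. Deleting $j$ changes the expression by $\rho-(N-1)\le0$. A smallest minimizer therefore has no such $j$. Its value is $\rho(N-|\mathsf S|)+N\operatorname{rank}C_{\mathsf S}$, which is at least $\Delta(C)$ by the choice $\mathcal S=\operatorname{im}C_{\mathsf S}$ in (5).

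We obtain a set $\mathsf A$ of at least $\Delta(C)$ pairs $(i,j)$, $i\neq j$, with two properties. Each $i$ is the first entry of at most $\rho$ pairs. For each $j$, the vectors $C_i$ with $(i,j)\in\mathsf A$ are independent. Put $R_{ij}=1$ on $\mathsf A$ and $R_{ij}=0$ elsewhere. With $W_j$ denoting the $j$th row of $W$, the $i$th component of (6) is
$$\sum_{j:(i,j)\in\mathsf A}(W_jC_i)\,\bar F_j^\top .$$
The numbers $W_jC_i$, $(i,j)\in\mathsf A$, can be assigned freely. By the hypothesis on $\bar F$, they are determined by these sums. Hence (6) has rank $|\mathsf A|\ge\Delta(C)$. ∎

### C. Comparison with the solution set in [1]

The differences concern the role of $\operatorname{rank}(E)$, rectangularity, and the forward problem. All three use the following construction.

**Lemma III.5.** *Let $\mathsf M\subset\mathsf N$, and let $\mathcal H$ be a linear space of tuples $(G_i)_{i\in\mathsf M}$. Keep only the components $i\in\mathsf M$ of $\mathcal L_G$. Suppose some $G^0\in\mathcal H$ has $e_i^\top G_i^0=0$ for $i\in\mathsf M$ and $\mathcal L_{G^0}$ onto. Then for generic $G\in\mathcal H$ there is $T\in\mathbb T$ with $T_i^\top G_i=0$ for $i\in\mathsf M$.*

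*Proof.* Put $W(G)=-\mathcal L_G^*(\mathcal L_G\mathcal L_G^*)^{-1}(G_i^\top e_i)_i$. This rational function is defined at $G^0$ and vanishes there. Hence $T=I+W(G)C$ is defined and invertible for generic $G$. It satisfies $G_i^\top T_i=G_i^\top e_i+G_i^\top W(G)C_i=0$. ∎

#### 1) Dependence on $\operatorname{rank}(E)$

Let $\mu=\max_im_i$. We measure the overlap of the players in the algebraic variables by
$$\lambda(C)=\max_{0\ne\mathcal S\subset\mathbb R^q}\frac{\sum_i\dim(V_i\cap\mathcal S)}{\dim\mathcal S}.$$

**Theorem III.6.** *Let $(C,\bar F)$ be generic, or as in Theorem III.4(b). The behavior $\bar F$ is uninformative if*
$$\text{every } C_i \text{ is injective},\qquad r\le m-\mu,\qquad r\,\lambda(C)\le m. \tag{8}$$
*If (8) fails, then $\bar\Theta(\bar F)$ has measure zero.*

*Proof.* Suppose $C_iw=0$ for some $w\ne0$. Then $T_iw=e_iw$ for all $T\in\mathbb T$, so (3) requires $w^\top e_i^\top G_i=0$. Under either hypothesis $\bar F_i\ne0$. Varying $R_{ii}$ in (2) shows that this linear condition is nontrivial, so $\bar\Theta(\bar F)$ is null.

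Now let all $C_i$ be injective. By Theorem III.4 and Remark III.2, $\bar\Theta(\bar F)$ has codimension $mr-\Delta(C)$. Taking $\mathcal S=0$ in (5) shows that $\Delta(C)=mr$ requires all $r_i=r$, that is, $r\le m-\mu$. Given this, $\Delta(C)=mr$ is equivalent to $r\lambda(C)\le m$. So the codimension is positive if (8) fails.

If (8) holds, then $\varrho=mr$, so $\mathcal L_{G(\theta)}$ is onto for some $\theta\in\Lambda$. Apply Lemma III.5 to the space of all gradient tuples. For generic $\theta$, it gives $T$ satisfying the equations in (3). The inequalities in (3) hold throughout $\mathcal C$. ∎

Taking $\mathcal S=\mathbb R^q$ shows that (8) implies $r\le q$, that is, $\operatorname{rank}(E)\le n/2$. The threshold has a closed form in the following cases.

**Corollary III.7.** *Let $\mu\le q$ and let $(C,\bar F)$ be generic. Then $\bar F$ is uninformative exactly when*

1. *$r\le\min\{q,N-1\}$, if all $m_i=1$;*
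2. *$r\le\min\{m_1,m_2\}$, if $N=2$;*
3. *$r\le q$, if $2\mu\le q\le m/2$.*

*Proof.* In the first case $\lambda(C)=\max\{1,N/q\}$. In the second case $\lambda(C)\le2$, so $r\le m-\mu$ implies $r\lambda(C)\le m$. In the third case $q\le m-\mu$, so it suffices to prove $\lambda(C)=m/q$.

Suppose a generic configuration has a subspace $\mathcal S$ of dimension $s$, with $0<s<q$ and $\dim(V_i\cap\mathcal S)=k_i$. For fixed $\mathcal S$, these conditions on the $V_i$ have codimension $\sum_ik_i(q-s-m_i+k_i)$. By genericity this is at most $s(q-s)$, the dimension of the Grassmannian in which $\mathcal S$ varies. With $a_i=k_i/s$, $b_i=(m_i-k_i)/(q-s)$ and $\sigma=s/q$, we get
$$\sum_ia_i(1-b_i)\le1,\qquad \sigma a_i+(1-\sigma)b_i=m_i/q\le\tfrac12 .$$
The identity
$$\big(\sigma a+(1-\sigma)b\big)\big((1-\sigma)a+\sigma b\big)=ab+\sigma(1-\sigma)(a-b)^2$$
gives $2a_ib_i\le(1-\sigma)a_i+\sigma b_i$. If $\sum_ia_i>m/q$, then $\sum_ib_i<\sum_ia_i$, and so
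$$\sum_ia_i(1-b_i)>\tfrac12\sum_ia_i>\frac m{2q}\ge1 ,$$
a contradiction. Thus no proper subspace exceeds the ratio $m/q$ attained by $\mathbb R^q$. ∎

The overlap condition is needed in general. For three players with $m_i=4$ and $r=q=7$, we have $r\le\min\{q,m-\mu\}$. But two four-dimensional subspaces of $\mathbb R^7$ meet, so $\lambda(C)\ge2$ and (8) fails.

#### 2) Rectangularity

The set $\Theta_0$ is a product over the players, which permits distributed identification. In contrast, trajectories can restrict the costs jointly while placing almost no restriction on any single player.

**Corollary III.8.** *Suppose all $C_i$ are injective, $\bar F$ has rank $r$ after deletion of any one block row, and $r\lambda(C)>m$. Then $\bar\Theta(\bar F)$ has measure zero, but its projection to each player contains almost every control-convex cost. In particular, it is not rectangular.*

*Proof.* We have $\Delta(C)<mr$, so the set is null by Theorem III.4. Fix $i$. The gradient $G_i^0=(I-e_ie_i^\top)\bar F$ has rank $r$, so $W\mapsto G_i^{0\top}WC_i$ is onto. By Lemma III.5 with $\mathsf M=\{i\}$, almost every control-convex $\theta_i$ satisfies (3) for some $T$. Write $T=(I+WC)^{-1}$ and take $\theta^*\in\Theta_0\cap\mathcal C$. The remaining components of $\Phi_W\theta^*$ satisfy (3) with the same $T$. ∎

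#### 3) Forward problem

Theorem III.6 and Fubini's theorem give a folk theorem. For generic $C$ satisfying (8) and almost every $\theta\in\mathcal C$, almost every behavior is generated by an FBNE.

This does not cover the weighted Pareto optima, which depend on $\theta$ and may all lie in the exceptional set. For smooth static games, Nash equilibria are generically inefficient [17]. In descriptor games the answer depends on a second threshold.

Let $\mathcal C_+$ be the cone on which all $Q_i$ and $R_i$ are positive definite. For $\theta\in\mathcal C_+$ and weights $\alpha_i>0$, let $\bar F_\alpha(\theta)$ be the unique behavior minimizing $\sum_i\alpha_iJ_i$.

**Theorem III.9.** *Let all $m_i=1$, let every $\min\{q,N\}$ columns of $C$ be independent, and fix $\alpha$. If*
$$\max\{r,2\}\le\min\{q,N-1\}, \tag{9}$$
*then $\bar F_\alpha(\theta)$ is generated by an FBNE for almost every $\theta\in\mathcal C_+$. If (9) fails, this happens only on a null set.*

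*Proof.* Rescale the costs so that all $\alpha_i=1$, and put $\theta_\Sigma=\sum_i\theta_i$. By standard regulator theory, $\bar F=\bar F_\alpha(\theta)$ is analytic in $\theta_\Sigma$. It is the unique behavior at which the gradient (2) of $\theta_\Sigma$ vanishes.

*Step 1: for almost every $\theta_\Sigma$, every $\min\{r,q,N\}$ rows of $\bar F$ are independent.* By analyticity, one example suffices. Start from any positive definite $\theta_\Sigma$, with coordinates $(P,Z,Y,R)$ relative to its optimum. For $Z'$ near $Z$, the matrix $\bar F'=-R^{-1}(\bar B^\top P+C^\top Z')$ is a behavior. The cost with coordinates $(P,Z',Y,R)$ relative to $\bar F'$ is positive definite and has optimum $\bar F'$. Any $\min\{q,N\}$ rows of $C^\top Z'$ vary freely, so a generic $Z'$ gives the example.

*Step 2: reduction to gradients.* Fix such a $\theta_\Sigma$, and hence $\bar F$. Let $\mathcal G$ be the space of matrices of the form (2). Put
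$$\mathcal H=\Big\{G\in\mathcal G^N:\sum_iG_i=0\Big\},\qquad \pi(G)=(G_i^\top e_i)_i,\qquad \mathcal H_0=\mathcal H\cap\ker\pi .$$
The cost tuples with sum $\theta_\Sigma$ map affinely onto $\mathcal H$. This space is invariant under $G\mapsto(T^\top G_i)_i$ for $T\in\mathbb T$. By Lemma III.1, a tuple in $\mathcal C_+$ rationalizes $\bar F$ exactly when its gradient lies in
$$\mathcal O=\{(T^\top G_i)_i:\ T\in\mathbb T,\ G\in\mathcal H_0\}.$$
By Fubini's theorem, it suffices to show that $\mathcal O$ has full measure in $\mathcal H$ under (9) and is null otherwise.

*Step 3: sufficiency.* Let $\ell=\max\{r,2\}$, and choose nonzero numbers $\beta_1,\dots,\beta_\ell$ with sum zero. Set $R_{i,i+k}=\beta_k$, with indices modulo $N$, and set all other weights to zero. Since $\ell\le N-1$, the tuple $G_i^0=R_i\bar F$ lies in $\mathcal H_0$. Moreover,
$$\mathcal L_{G^0}(W)_i=\sum_{k=1}^{\ell}\beta_k(W_{i+k}C_i)\,\bar F_{i+k}^\top .$$
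The numbers $W_{i+k}C_i$ are free because any $\ell$ columns of $C$ are independent. By Step 1, any $\ell$ rows of $\bar F$ span $\mathbb R^r$. Hence $\mathcal L_{G^0}$ is onto, and Lemma III.5 applies.

*Step 4: necessity.* Suppose $\mathcal O$ has positive measure. By Sard's theorem, the map $\mathbb T\times\mathcal H_0\to\mathcal H$ has a surjective differential somewhere. Translating by the group, we may take the point to be $(I,G)$. Applying $\pi$ to the image of the differential gives
$$\pi(\mathcal H)=\operatorname{im}\mathcal L_G . \tag{10}$$

Suppose $q=1$. Then the $C_i$ are nonzero scalars, and every $y\in\operatorname{im}\mathcal L_G$ satisfies $\sum_iy_i/C_i=0$. Take $G_1'=e_1\bar F_1=-G_2'$, with the other components zero. Then $G'\in\mathcal H$ and $\pi(G')=(\bar F_1^\top,0,\dots,0)$. Since $\bar F_1\neq0$ by Step 1, this contradicts (10).

So $q\ge2$. For $i\ne j$, choose $Z$ with $C_j^\top Z=0$ and $C_i^\top Z$ arbitrary. The tuples with $G_i'=C^\top Z=-G_j'$ and other components zero show that $\pi(\mathcal H)=\mathbb R^{Nr}$. By (10), $\mathcal L_G$ has rank $Nr$. Its rank is at most $Nq$, and at most $N(N-1)$ because each $G_i$ has a zero row. Thus $r\le\min\{q,N-1\}$. Finally, $N=2$ is impossible, since then $\mathcal H_0=\{0\}$. Hence (9) holds. ∎

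## IV. Illustration

*An uninformative behavior.* Consider
$$\dot x_1=u_1+u_2,\qquad 0=-x_2+u_1+u_2,\qquad J_i=\int_0^\infty(w_ix_1^2+u_i^2)\,dt ,$$
and suppose we observe $u_1=u_2=-x_1$. The realizations are
$$u_i=(2h_i-1)x_1+h_ix_2,\qquad h_1+h_2\ne1 .$$
Here $P_1=(w_1+1)/4$ and $G_1=(P_1-1,\ P_1)^\top$, while $T_1$ is proportional to $(1-h_2,\ h_2)^\top$. By symmetry, (3) reads
$$w_1=3-4h_2,\qquad w_2=3-4h_1 .$$
Within this family, $\Theta_0$ is the single point $(w_1,w_2)=(3,3)$. The trajectories are in fact compatible with every pair satisfying $w_1+w_2\ne2$. In particular, $\bar\Theta(\bar F)$ is neither convex nor rectangular.

*Dependence on the realization.* Let $w_1=w_2=3$, so that $u_1=u_2=-x_1$ is an FBNE. The profile $u_1=-x_1$, $u_2=x_2/2$ generates the same trajectories. Against it, player 1 can switch to $u_1=-\tfrac32x_1$ and lower the cost from $x_1(0)^2$ to $\tfrac78x_1(0)^2$. This is the counterexample announced in Remark III.1.

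*Shared steering.* The lane-keeping model in [1] has $r=2$, $q=1$, two single-input players and 16 cost parameters. Both rows of the observed $\bar F$ are nonzero, so Theorem III.4(b) applies with $\Delta(C)=2$. The costs compatible with the trajectories form a set of dimension 14, whereas $\dim\Theta_0=12$.

## V. Conclusions

For index-one LQDDGs with generic data, we determined the dimension of the set of costs compatible with observed trajectories. We also found the exact threshold (8) at which this set contains almost all control-convex costs. Under (8), identification needs further information, such as the gains on the algebraic variables. For single-input players in general position, (9) is the corresponding threshold for sustaining weighted Pareto optima. For multi-input players and a non-generic matrix $C$, we proved only the upper bound in Theorem III.4. Whether it is attained for generic behaviors in that case remains open.
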